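\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\def\RR{\mathbb{R}} \def\EE{\mathbb{E}} \def\PP{\mathbb{P}}
\def\eps{\varepsilon}
\def\<{\langle} \def\>{\rangle}
\def\cL{\mathcal{L}} \def\hE{\hat{\mathcal{E}}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{pf}{\noindent\textit{Proof:}}{\hfill$\square$\medskip}

\title{Neuron birth-death dynamics with recombination\\ converges in polynomial time from every initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Killing and reinjecting neurons can make the training of a single hidden layer network globally convergent, but the known guarantees are asymptotic, or require a width or a training time exponential in the input dimension $d$. We show that a suitable reinjection distribution removes this cost when the inputs are Gaussian and the target is any smooth function of finitely many linear forms. A newborn neuron is drawn from the span of a few living neurons and one random direction. For this recombination rule, combined with gradient descent, weight decay and small mutations of the biases, we prove a Polyak--\L{}ojasiewicz inequality, up to a small additive error, that holds at every configuration of a finite network. The dynamics therefore reaches excess test loss $\eps$ from every initialization, with width, time and sample size polynomial in $d$ and $1/\eps$. The exponents depend only on the leap exponent $\ell$ of the target, and one variant needs $d^{\max(\ell-1,1)+o(1)}$ samples. In contrast, descent with cloning and a fixed isotropic reinjection distribution can stall for any prescribed power of $d$ on targets with $\ell=1$.
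\end{abstract}

\section{Introduction}

The squared loss of a network with one hidden layer is a convex function of the distribution of its neurons. Gradient descent exploits this convexity poorly, because it moves each neuron continuously. Rotskoff, Jelassi, Bruna and Vanden-Eijnden~\cite{RJBV} added non-local moves: poor neurons are killed, and are replaced by clones of good ones or by samples from a fixed reinjection distribution $\mu_{\rm b}$. They showed that if the resulting mean-field flow starts with full support and converges, then its limit is a global minimizer.

Such a result does not tell us that a network of reasonable size can be trained in reasonable time. Its proof amplifies whatever mass lies near a useful neuron, and in dimension $d$ that mass is typically $e^{-cd}$. Indeed, \cite{RJBV} cautions that the width needed for the mean-field description may grow with the dimension. It leaves open global rates for interacting neurons, generalization, and the choice of $\mu_{\rm b}$.

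In this work we address the first two questions by answering the third. Cloning reuses a feature that the network has found, and a fixed prior ignores all such features. Neither can \emph{combine} them. We therefore draw each newborn from the linear span of several living neurons and a random vector. Some structure in the target is needed for a polynomial bound. We consider Gaussian multi-index targets, the standard model for feature learning, and allow any smooth link function.

Our results are the following.

{\bf A global Polyak--\L{}ojasiewicz inequality ---} At every network of sufficient, polynomial width, the rate at which the dynamics dissipates energy controls the excess test loss, with a factor polynomial in $d$ (Theorem~\ref{th:PL}). There is no assumption on the positions of the neurons or on the genericity of the target.

{\bf Convergence in polynomial time from every initialization ---} One time-homogeneous process, which trains all the parameters together on one finite data set, learns every smooth multi-index target (Theorem~\ref{th:main}). The initial network may be chosen by an adversary who sees the data. For leap exponent at most two, $d^{1+o(1)}$ samples and $d^{o(1)}$ neurons suffice at fixed accuracy.

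{\bf An obstruction for cloning and fixed priors ---} With the two birth rules of~\cite{RJBV}, descent on the unregularized loss admits no such bound in terms of the leap exponent, at any width (Proposition~\ref{prop:lower}).

\section{Related Works}

Mean-field gradient descent is globally optimal provided it converges, under suitable homogeneity assumptions~\cite{CB}. Quantitative results for its non-local variants pay exponentially for the dimension. The polynomial time bound of~\cite{Wei}, for uniform reinjection, concerns infinitely many neurons. Conic particle descent~\cite{Chizat} needs exponentially many particles. The recent Spawn\&Prune algorithm~\cite{FSP} is a finite birth-death scheme that converges from any initialization, at rate $(\log t/t)^{1/(2(2+d))}$ after $t$ steps. These results cover objectives more general than ours. For multi-index targets, mean-field Langevin dynamics is sample efficient, but its computational guarantees are exponential in the effective dimension~\cite{MWE}.

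The leap exponent was introduced in~\cite{ABM}, where it is conjectured that online stochastic gradient descent needs about $d^{\max(\ell-1,1)}$ samples. That paper proves a version of the upper bound for special targets and layerwise training, as well as a lower bound $d^{\ell/2}$ for correlational statistical queries. General targets are treated in~\cite{BBP} by a population gradient flow on the Grassmannian, with a nonparametric fit of the link function. Recent guarantees for two-layer networks cover generic targets with layerwise training~\cite{ZWFL} and orthogonal targets~\cite{ZXDF}, from specified random initializations. Spectral methods that build the hidden subspace in stages handle all targets, and use fewer samples than we do when $\ell\ge3$~\cite{DLB}. We know of no earlier bound polynomial in $d$ for a finite birth-death network on this class of targets, nor of one for joint training from an arbitrary network. We do not prove the conjecture of~\cite{ABM}, which concerns a different algorithm.

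Several ingredients have precedents. Proposals built from linear combinations of a population are used in differential evolution~\cite{SP} and covariance matrix adaptation~\cite{HO}, and crossover provably helps on some combinatorial problems~\cite{JW}. That weight decay draws neurons towards the hidden subspace was shown in~\cite{MPGME} by Gaussian integration by parts, which we use in Lemma~\ref{lem:junk}. Second-order moves of single neurons appear in splitting steepest descent~\cite{LWW}. Lemma~\ref{lem:parents} is a sample compression argument in the sense of~\cite{LW}, and Lemma~\ref{lem:mut} uses random contractions of a tensor, as in polynomial optimization~\cite{HLZ}.

\section{Birth-death Dynamics with Recombination}
\label{sec:setup}

\subsection{Energy and potential}

Fix $R>1$. A neuron is a point $\theta=(c,w,b)$ of the convex set
\[
D=[-R,R]\times\{w\in\RR^d:|w|\le R\}\times\RR,
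\]
and it computes $\varphi_\theta(x)=c\,\sigma(w\cdot x+b)$. We identify a network with its empirical distribution $\mu=n^{-1}\sum_{i=1}^n\delta_{\theta_i}$. Its output is $f_\mu=\int\varphi_\theta\,\mu(d\theta)$.

The data are $N$ independent copies of $(x,y)$, with $x\sim\mathcal N(0,I_d)$ and $\EE[y|x]=f_*(x)$. We write $\hat\EE$ for the average over the data, and $\<\cdot,\cdot\>$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal N(0,I_d))$. The excess test loss and the training energy, with weight decay $\omega$, are
\begin{equation}
\cL[\mu]=\tfrac12\|f_*-f_\mu\|^2,\qquad
\hE[\mu]=\tfrac12\hat\EE(y-f_\mu)^2+\frac\omega2\int|w|^2d\mu .
\end{equation}
The population and empirical correlations of a neuron with the residual, and the potential, are
\begin{equation}
\Gamma(\theta)=\<f_*-f_\mu,\varphi_\theta\>,\qquad
\hat\Gamma(\theta)=\hat\EE[(y-f_\mu)\varphi_\theta],\qquad
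V(\theta)=-\hat\Gamma(\theta)+\frac\omega2|w|^2 .
\end{equation}
All three depend on $\mu$. Replacing a neuron $\theta$ by $\theta'$ lowers $\hE$ by exactly $\delta(\theta,\theta')/n$, where
\begin{equation}
\label{eq:delta}
\delta(\theta,\theta')=V(\theta)-V(\theta')-\frac1{2n}\hat\EE(\varphi_{\theta'}-\varphi_\theta)^2 .
\end{equation}

Suppose that newborns $\theta'$ are drawn from a distribution $Q_\mu$ and replace living neurons at rate $\delta_+$. Together with gradient descent, this leads formally, as $n\to\infty$, to
\begin{equation}
\label{eq:pde}
\partial_t\mu=\nabla\cdot(\mu\nabla V)+Q_\mu\int(V(\theta')-V)_+\,\mu(d\theta')-\mu\int(V-V(\theta'))_+\,Q_\mu(d\theta').
\end{equation}
For cloning, $Q_\mu=\mu$, the last two terms add up to $-(V-\int Vd\mu)\mu$ and we recover the equation of~\cite{RJBV}. The choice $Q_\mu=\mu_{\rm b}$ is reinjection from a prior. Equation~\eqref{eq:pde} serves only as motivation: all our results concern finite $n$.

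\subsection{The reinjection distribution}

For a subspace $E\subset\RR^d$, let $D_E=\{\theta\in D:w\in E\}$, and let $\pi_E$ be the uniform distribution on $D_E\cap\{|b|\le R^2\}$. The \emph{recombination rule of order} $m\in\{0,1,2\}$ produces $\theta'\sim Q_\mu$ as follows.
\begin{enumerate}
\item Draw $K\ge1$ with $\PP(K=j)=2^{-j}$. Draw $K$ parents independently from $\mu$, and draw $\xi\sim\mathcal N(0,I_d)$. Let $E=\spn(w_1,\dots,w_K,\xi)$, where the $w_j$ are the weights of the parents.
\item If $m=0$, let $E'=E$. Otherwise draw a probe $\theta_0\sim\pi_E$. For $1\le j\le m$, let $e_j$ be a unit vector that maximizes $|(e\cdot\nabla_w)^j\hat\Gamma(\theta_0)|$ up to a factor $2$, and let $E'=E+\spn(e_1,\dots,e_m)$.
\item Draw $\theta'\sim\pi_{E'}$.
\end{enumerate}
The rule of order $0$ does not look at the data, and it already gives polynomial bounds. Orders $1$ and $2$ add a gradient direction and a direction of large curvature, which improves the exponents.

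\subsection{The particle dynamics}

The network $\mu_t$ is a Markov jump process with three moves, driven by independent exponential clocks.
\begin{enumerate}
\item \emph{Gradient descent.} At rate $1$, every $\theta_i$ is replaced by the projection onto $D$ of $\theta_i-s\nabla V(\theta_i)$, where $s=R^{-3}$.
\item \emph{Birth-death.} Each neuron $\theta_i$ is challenged at rate $1$ by a newborn $\theta'\sim Q_\mu$, which replaces it with probability $\min(1,\delta(\theta_i,\theta')_+)$.
\item \emph{Bias mutation.} Each neuron $\theta_i$ is challenged at rate $1$ by a copy $\theta'$ of itself whose bias is shifted by $\pm\beta$. The sign is uniformly random and $\beta^2=\omega/R^3$. The copy replaces it if $\delta(\theta_i,\theta')>0$.
\end{enumerate}
The \emph{dissipation} $G[\mu]=G_{\rm gd}+G_{\rm bd}+G_{\rm mut}$ is the expected decrease of $\hE$ per unit time at the state $\mu$, split according to the three moves.

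\section{Convergence of the Dynamics with Recombination}
\label{sec:conv}

\subsection{Global convergence and rate}

\begin{assumption}
\label{as:sigma}
The derivative $\sigma'$ is a nonzero Schwartz function. Examples are $\tanh$, the logistic function and $\operatorname{erf}$.
\end{assumption}

\begin{assumption}
\label{as:target}
The target is $f_*(x)=g(O^\top x)$, where $O\in\RR^{d\times r}$ has orthonormal columns. The link $g\in C^\infty(\RR^r)$ and each of its derivatives grow at most polynomially, and $g$ is not constant along any direction. Moreover $\EE|y|^j\le m_j<\infty$ for all $j$. The link $g$ and the bounds $m_j$ do not depend on $d$.
\end{assumption}

The condition on directions only says that $r$ is minimal. The class contains all polynomials of $r$ linear forms, and all teacher networks with finitely many $\sigma$-neurons, whatever their signs and angles. We write $U$ for the range of $O$. Both assumptions are in force throughout, and constants may depend on $\sigma$, $g$ and $(m_j)$.

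For a subspace $S$ of a Euclidean space, expand a function in Hermite polynomials of the coordinates in $S^\perp$, with coefficients that are functions on $S$. Let $\Pi_S^j$ be the orthogonal projection onto the terms of total degree $j$. In particular $\Pi^0_S$ is the conditional expectation given the coordinates in $S$. The \emph{leap exponent}~\cite{ABM,BBP} is the least integer $\ell$ such that
\begin{equation}
\label{eq:leap}
\text{for every subspace } S\subsetneq\RR^r \text{ there is } j\in\{1,\dots,\ell\}\text{ with }\Pi_S^jg\neq0 .
\end{equation}
It is finite, because the sets $\{S:\Pi^j_Sg\ne0\}$, $j\ge1$, form an open cover of the compact set of proper subspaces. For the rule of order $m$ we set
\[
a=\max(\ell-m,0).
\]

\begin{theorem}[Global Convergence in Polynomial Time]
\label{th:main}
There is $k=k(r,\ell)$ such that for every $\eta>0$ the following holds whenever $\eps\in(0,1)$ and $M=d/\eps$ is large enough. Set $R=M^{\eta/(3k+16)}$ and $\omega=\eps\,d^{-a/2}R^{-k-3}$, and let
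\begin{equation}
\label{eq:resources}
n\ge\frac{d^{a/2}}{\eps}M^\eta,\qquad N\ge\frac{d^{a+1}}{\eps^3}M^\eta,\qquad T=\frac{d^{a}}{\eps^2}M^\eta .
\end{equation}
Then for every initial network of $n$ neurons in $D$, which may depend on the data,
\[
\PP\big(\cL[\mu_t]\le\eps\ \text{ for all } t\ge T\big)\ge1-2/R .
\]
\end{theorem}

The theorem is proven in Appendix~\ref{app:main}. At fixed accuracy, and up to factors $d^{\eta}$, it gives:
\begin{center}
\begin{tabular}{lccc}
\toprule
rule & width & time & samples\\
\midrule
$m=0$ & $d^{\ell/2}$ & $d^{\ell}$ & $d^{\ell+1}$\\
$m=1$ & $d^{(\ell-1)/2}$ & $d^{\ell-1}$ & $d^{\ell}$\\
$m=2$, $\ell\ge3$ & $d^{(\ell-2)/2}$ & $d^{\ell-2}$ & $d^{\ell-1}$\\
$m=2$, $\ell\le2$ & $1$ & $1$ & $d$\\
\bottomrule
\end{tabular}
\end{center}
Neither $r$ nor the degree of $g$ enters the powers of $d$ and $1/\eps$. They do affect how large $M$ must be. Since the initial network is arbitrary, it may be the result of training on other tasks: the time bound for a new task does not deteriorate with the history of the network.

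\subsection{The energy-dissipation inequality}

The data enter through two properties. The first is the size of the sampling error
\[
\zeta=\sup_{\mu}\ \sup_{\theta\in D}\ \max_{0\le j\le2}\big\|\nabla_{(w,b)}^j(\hat\Gamma-\Gamma)(\theta)\big\|_{\rm op},
\]
where $\mu$ ranges over the probability measures on $D$. For the second, call the data \emph{regular} if, everywhere on $D^n$, the second derivative of $\hE$ in any direction $(v_1,\dots,v_n)$ is at most $R^3n^{-1}\sum_i|v_i|^2$. On regular data none of the three moves increases $\hE$.

\begin{proposition}[Sampling Error]
\label{prop:data}
Let $p\ge1$. If $R$ is large enough, $d\le R^p$ and $N\ge dR$, then with probability at least $1-1/R$ the data are regular and $\zeta\le R^3\sqrt{d\log N/N}+R^{-p}$.
\end{proposition}

Our main technical result is the following.

\begin{theorem}[Global Polyak--\L{}ojasiewicz Inequality]
\label{th:PL}
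There is $k=k(r,\ell)\ge3$ such that for every $p\ge1$ and all large enough $R$ the following holds in every dimension $d$. Suppose that $R^{-p}\le\omega\le d^{-a/2}$, that $n\ge R^3/\omega$, and that the data are regular with $\zeta\le\omega/R$. Then every network $\mu$ of $n$ neurons in $D$ satisfies
\begin{equation}
\label{eq:PL}
\cL[\mu]\le R^k\Big(\frac{G[\mu]}{\omega^2}+d^{a/2}\omega+\frac{\zeta^2}{\omega^2}\Big).
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:PL}, does not follow a trajectory. It takes a network with small dissipation and argues in three steps.

First, the neurons lie close to $U$. Otherwise, shrinking their components in $U^\perp$ or mutating their biases would lower the energy. It follows that, with probability at least a fixed negative power of $R$, the span $W$ of $r$ random parents nearly contains the whole population.

Second, the living neurons are easy to displace. A newborn must beat their mean correlation $\lambda=\int\Gamma d\mu$, which could a priori be far larger than any signal from an undiscovered direction. But neurons in $W$ can represent $\Pi^0_Wf_*$ with only a quarter of the available mass. If $\lambda$ were appreciable, convexity would therefore give a recombined neuron with correlation well above $\lambda$.

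Third, if the loss is not small, then \eqref{eq:leap} forces $\Gamma$ to have a large derivative of order at most $\ell$ somewhere on $D_W$. The random direction $\xi$ detects this derivative at the price of a factor $d^{-a/2}$. By the second step, the resulting newborn is accepted.

\section{Cloning and Fixed Reinjection Distributions}
\label{sec:lower}

Consider now the population loss without weight decay, as in~\cite{RJBV}, with $\sigma=\tanh$ and $4\le R\le d^{1/20}$. By a \emph{descent without recombination} we mean a process with the following properties. It takes projected gradient steps of size $s\le1$ at rate $1$. It may replace neurons at any rate. The weight $w$ of a newborn is either copied from a living neuron or sampled afresh from a fixed rotation-invariant distribution, while its $c$ and $b$ are arbitrary. Moves that would increase the loss are rejected.

\begin{proposition}[Stalling Without Recombination]
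\label{prop:lower}
For every integer $p\ge1$ there is a link $g$ with $r=2$ and $\ell=1$, and for every even width an initial network, with the following property. Any descent without recombination that samples at most $\exp(d^{1/3})$ fresh weights satisfies $\cL[\mu_t]\ge1$ for all $t\le d^p$, with probability tending to one as $d\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. In the example, both hidden directions have already been found, but by different neurons, and the residual is visible only to a neuron that uses both. From the same initial network, the process of Theorem~\ref{th:main} with $m=0$ succeeds in time $d^{1+\eta}$, whatever the value of $p$.

\section{Algorithms}
\label{sec:algo}

The process of Section~\ref{sec:setup} is a finite algorithm, so there is no discretization error to control. If the $N$ residuals are stored, evaluating~\eqref{eq:delta} and updating them costs $O(dN)$ operations. Orthonormalizing the parents costs $O(d)$ on average. The direction $e_1$ is a normalized gradient. The direction $e_2$ is obtained with probability at least $1/2$, which is all that the proof needs, from $O(\log d)$ Lanczos steps of cost $O(dN)$ each.

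One unit of time therefore costs about as much as one full-batch gradient step, up to a logarithm. For $\ell\le2$, $m=2$ and fixed accuracy, the total cost is $d^{2+O(\eta)}$, nearly linear in the size of the data set. The only information about the target used to set $R$ and $\omega$ is an upper bound on $r$ and $\ell$.

\section{Conclusions}

When the reinjection distribution combines living neurons, the convexity of the mean-field loss yields a polynomial bound for a finite network trained on finite data. The bound holds from every initialization, and its proof needs no comparison with the infinite-width flow.

The result has limits. It requires Gaussian inputs, fixed $r$, and smooth activations and links, so it does not cover ReLU units. The threshold on $d/\eps$ is not explicit, and we make no claim about performance at practical sizes. Proposition~\ref{prop:lower} concerns a particular initialization and no weight decay, and a separation from random initialization remains open. For $\ell\ge3$ we also do not know whether a natural birth rule can lower the sample size from $d^{\ell-1}$ to $d^{\ell/2}$.

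\appendix

\section{Preliminary Estimates}
\label{app:prelim}

Fix $p\ge1$. The constants $C$ and $C_j$ may depend on $p$, $\sigma$, $g$ and $(m_j)$, but not on $d,R,n,N,\omega$ or $\mu$. We always take $R$ large in terms of these constants. We write
\[
A\lesssim B\quad\text{if }A\le R^{k'}B\text{ for an exponent $k'$ that depends only on $r$ and $\ell$.}
\]
In particular $C\lesssim1$. It is essential that $k'$ does not depend on $p$. A quantity is \emph{negligible} if it is $O(R^{-j})$ for every $j$.

Let $h=f_*-f_\mu$, so that $\|h\|\le CR$. For a subspace $W\subset\RR^d$, with orthogonal projection $P_W$, set
\begin{gather*}
\tau_W=\|P_{W^\perp}O\|_{\rm op},\qquad \Lambda(W)=\sup_{D_W}|\Gamma|,\\
J(W)=\sup\big\{|\partial_b^{\,l}(e\cdot\nabla_w)^i\Gamma(\theta)|:\ \theta\in D_W,\ e\in\RR^d,\ |e|=1,\ i+l\le\ell\big\}.
\end{gather*}
The direction $e$ in the definition of $J(W)$ need not belong to $W$.

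\begin{lemma}
\label{lem:rep}
There is a positive measure $\nu$ on $D$ with $\nu(D)\le1/4$ and $\|f_*-f_\nu\|\le R^{-p}$.
\end{lemma}

\begin{pf}
Let $L=\log R$ and $g_L=g\,\chi(\cdot/L)$, where $\chi\in C_c^\infty(\RR^r)$ equals $1$ on the unit ball. Then $\|g-g_L\|$ is negligible. Write $g_L(z)=\int\tilde g(u)e^{iu\cdot z}du$. The growth bounds on $g$ give $|\tilde g(u)|\le L^{C_j}(1+|u|)^{-j}$ for every $j$, so the frequencies $|u|>R^{1/4}$ contribute negligibly.

Choose $t\ne0$ with $F=\int\sigma'(b)e^{-itb}db\ne0$. Then
\[
Fe^{iu\cdot z}=\int\sigma'(u\cdot z/t+b)\,e^{-itb}\,db .
\]
For $|u|\le R^{1/4}$ we have $|u\cdot z/t|\le R^{1/2}/2$ outside a set of negligible Gaussian measure. Restricting the integral to $|b|\le R^{1/2}$ therefore causes a negligible error in $L^2$. After an integration by parts, the restricted integral is a combination of the functions $\sigma(u\cdot z/t+b)$ with coefficients of total variation at most $2+2|t|R^{1/2}$. Integrate against $\tilde g/F$ and take real parts. We obtain a signed measure on $(w,b)$, with $w=Ou/t$, of total variation at most $L^CR^{1/2}\le R/4$. Choosing $c=\pm R$ according to its sign gives $\nu$.
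\end{pf}

The next lemma says that, on a subspace of bounded dimension, $\Gamma$ behaves like a band-limited function. Its derivatives are controlled by its own supremum, even when that supremum is very small.

\begin{lemma}
\label{lem:bern}
Let $\dim E\le r+4$, and let $\psi=(e\cdot\nabla_w)^j\Gamma$ for a unit vector $e\in\RR^d$ and some $0\le j\le2$. Put $S=\sup_{D_E}|\psi|$.
\begin{itemize}
\item[(a)] On $D_E$, every derivative of $\psi$ of order $i\le\ell$ along unit vectors of $\RR\times E\times\RR$ is bounded by $CR^i(S+R^{-p})$.
\item[(b)] $\pi_E(\psi\ge S/2-R^{-p})\ge R^{-4(r+6)}$.
\end{itemize}
\end{lemma}

\begin{pf}
(a) A derivative of $\varphi_\theta$ of order $q$ along unit vectors has $L^2$ norm at most $C_qR$. The derivatives of $\psi$ of order $q$ are therefore bounded by $C_qR^2$ on $D$. Given $\theta\in D_E$, the convex set $D_E$ contains a ball of $\RR\times E\times\RR$ of radius $1/R$ whose center is within $2/R$ of $\theta$. On this ball, the Taylor polynomial of $\psi$ at $\theta$ of degree $q=\lceil p\rceil+\ell+2$ differs from $\psi$ by at most $CR^2(3/R)^{q+1}\le R^{-p}$. The polynomial is thus bounded there by $S+R^{-p}$. Rescale by $R$, and use the equivalence of norms on polynomials of degree $q$ in at most $r+6$ variables to bound its derivatives at $\theta$.

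(b) The function $\psi$ is odd in $c$, which settles the case $S\le2R^{-p}$. Suppose that $S>2R^{-p}$. By (a), $\psi$ is $CRS$-Lipschitz on $D_E$. For $|b|\ge R^2$ we have $\PP(|w\cdot x|>|b|/2)\le2e^{-|b|/8}$, and hence $|\partial_b\psi|\le C_qR^2|b|^{-q}$ for every $q$. Moving $b$ into $[-R^2,R^2]$ therefore changes $\psi$ negligibly. It follows that $\psi(\theta)\ge3S/4$ at some point $\theta$ of the support of $\pi_E$. This support is convex and has diameter at most $3R^2$. Shrinking it towards $\theta$ by the factor $R^{-4}$ gives a set of the required measure on which $\psi\ge S/2$.
\end{pf}

\begin{lemma}
\label{lem:proj}
Let $\theta=(c,v+z,b)\in D$ with $v\in W$ and $z\perp W$, and let $Z\sim\mathcal N(0,1)$. Then
\begin{gather}
\<h,\Pi_W^0\varphi_\theta\>=\EE_Z\,\Gamma(c,v,b+|z|Z),\qquad |\<h,\Pi_W^j\varphi_\theta\>|\le CR^\ell J(W)\quad(0\le j\le\ell),\label{eq:mehler}\\
\|(I-\Pi_W^0)\varphi_\theta\|\le CR|z|,\qquad \|(I-\Pi^0_W)f_*\|\le C\tau_W.\label{eq:poinc}
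\end{gather}
\end{lemma}

\begin{pf}
We may assume $z\neq0$. The Hermite expansion in the variable $z\cdot x/|z|$ gives
\[
\Pi_W^j\varphi_\theta(x)=\frac c{j!}\,\EE_Z\big[\sigma^{(j)}(v\cdot x+b+|z|Z)\big]\;|z|^j\He_j(z\cdot x/|z|).
\]
The factor $|z|^j\He_j(z\cdot x/|z|)$ is a fixed linear combination of the terms $|z|^{2i}(z\cdot x)^{j-2i}$. Moreover $c\,\sigma^{(j)}(v\cdot x+b')(z\cdot x)^{j-2i}$ is the value of $\partial_b^{2i}(z\cdot\nabla_w)^{j-2i}\varphi$ at $(c,v,b')\in D_W$. This proves~\eqref{eq:mehler}. Both bounds in~\eqref{eq:poinc} follow from the Gaussian Poincar\'e inequality on $W^\perp$.
\end{pf}

We need a version of~\eqref{eq:leap} for subspaces of $\RR^d$ in arbitrary position relative to $U$.

\begin{lemma}
\label{lem:leap}
There is $\gamma>0$, depending only on $g$, such that $\sum_{j=1}^\ell\|\Pi_W^jf_*\|^2\ge\gamma^2\tau_W^2$ for every $d$ and every subspace $W\subset\RR^d$.
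\end{lemma}

\begin{pf}
Let $e=(e_1,\dots,e_r)$ be an orthonormal eigenbasis of $O^\top P_WO$, with eigenvalues $t_i\in[0,1]$. Then $\tau_W^2=\max_i(1-t_i)$. The $2r$ vectors $P_WOe_i$ and $P_{W^\perp}Oe_i$ are mutually orthogonal, with squared lengths $t_i$ and $1-t_i$. Let $g_\alpha(e)$ be the coefficients of $g$ in the orthonormal Hermite basis associated with $e$. The normalized Hermite polynomials satisfy
\[
\mathsf h_q(\sqrt t\,X+\sqrt{1-t}\,Y)=\sum_{j=0}^q\Big[\binom qj t^{q-j}(1-t)^j\Big]^{1/2}\mathsf h_{q-j}(X)\,\mathsf h_j(Y).
\]
Consequently
\[
\sum_{j=1}^\ell\|\Pi_W^jf_*\|^2=\Phi(e,t):=\sum_\alpha g_\alpha(e)^2\,\PP(1\le B_\alpha\le\ell),
\]
where $B_\alpha$ is a sum of independent $\mathrm{Binomial}(\alpha_i,1-t_i)$ variables. Every term is nonnegative and continuous on the compact set of pairs $(e,t)$, which does not depend on $d$. It suffices to prove $\Phi\ge c_0\max_i(1-t_i)$ near each pair, for some $c_0>0$.

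If some $t_i$ vanishes, apply~\eqref{eq:leap} to $S=\spn(e_i:t_i>0)$. We get $\alpha$ with $g_\alpha(e)\ne0$ and $1\le\sum_{i:t_i=0}\alpha_i\le\ell$. The corresponding term is positive, so $\Phi$ is bounded below nearby. If no $t_i$ vanishes, choose for each $i$ an index $\alpha$ with $\alpha_i\ge1$ and $g_\alpha(e)\ne0$. Such an index exists because $g$ is not constant along $e_i$. The claim then follows from $\PP(B_\alpha=1)\ge(1-t_i)\prod_jt_j^{\alpha_j}$.
\end{pf}

\section{Proof of Theorem~\ref{th:PL}}
\label{app:PL}

We assume the hypotheses of the theorem, and recall that $R^{-p}\le\omega\le1$. Let $w^\perp=P_{U^\perp}w$ and $\rho^2=\int|w^\perp|^2d\mu$.

\subsection{Local moves confine the neurons}

\begin{lemma}
\label{lem:junk}
$\rho^2\lesssim\omega^{-2}(G_{\rm gd}+G_{\rm mut}+\zeta^2)$.
\end{lemma}

\begin{pf}
Let $\nabla_\perp$ and $\Delta_\perp$ be the gradient and the Laplacian in $x$ along $U^\perp$. We have $w^\perp\cdot\nabla_w\varphi_\theta=x\cdot\nabla_\perp\varphi_\theta$ and $\Delta_\perp\varphi_\theta=|w^\perp|^2\partial_b^2\varphi_\theta$. Since $\nabla_\perp h=-\nabla_\perp f_\mu$, Gaussian integration by parts gives
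\begin{equation}
\label{eq:virial}
\int w^\perp\cdot\nabla_w\Gamma\,d\mu=\<h,x\cdot\nabla_\perp f_\mu\>=-\|\nabla_\perp f_\mu\|^2+\<h,\Delta_\perp f_\mu\>\le\int|w^\perp|^2\partial_b^2\Gamma\,d\mu .
\end{equation}

The bias mutations control the right hand side. Let $\delta^\pm(\theta)$ be the values of~\eqref{eq:delta} for the two mutations of $\theta$. Then $2G_{\rm mut}=\int[(\delta^+)_++(\delta^-)_+]d\mu$. Since $|\partial_b^4\Gamma|\le CR^2$ and $|\partial_b\varphi_\theta|\le CR$,
\[
\delta^++\delta^-\ge\beta^2\big(\partial_b^2\Gamma-\zeta-CR^2\beta^2-CR^2/n\big)\ge\beta^2(\partial_b^2\Gamma-\omega/2).
\]
The right hand side of~\eqref{eq:virial} is therefore at most $\omega\rho^2/2+2R^5G_{\rm mut}/\omega$. Hence
\begin{equation}
\label{eq:Ilower}
A:=\int w^\perp\cdot\nabla_wV\,d\mu\ \ge\ \tfrac12\omega\rho^2-\zeta\rho-2R^5G_{\rm mut}/\omega .
\end{equation}

The gradient step sends $\theta_i$ to the minimizer over $\theta\in D$ of $\nabla V(\theta_i)\cdot(\theta-\theta_i)+|\theta-\theta_i|^2/(2s)$. By regularity, the change in $\hE$ is at most the average of these minima. For $t\in[0,1]$ the point $(c_i,w_i-tw_i^\perp,b_i)$ lies in $D$, so $G_{\rm gd}\ge tA-t^2\rho^2/(2s)$. The choice $t=s\omega/4$ gives $A\le4R^3G_{\rm gd}/\omega+\omega\rho^2/8$. Combining this with~\eqref{eq:Ilower} and $\zeta\rho\le\omega\rho^2/8+2\zeta^2/\omega$, we find
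\[
\tfrac14\omega^2\rho^2\le4R^3G_{\rm gd}+2R^5G_{\rm mut}+2\zeta^2 .
\]
\end{pf}

If $\rho>R^{-5}$, then $\cL[\mu]\le CR^2\lesssim\rho^2$, and~\eqref{eq:PL} follows from the lemma. From now on we assume $\rho\le R^{-5}$.

\subsection{A few parents span the population}

In the rest of this appendix, $\PP'$ and $\EE'$ refer to one run of the recombination rule conditioned on $K=r+1$. Let $W=\spn(w_1,\dots,w_r)$ be the span of the first $r$ parents. Call $W$ \emph{good} if
\begin{equation}
\label{eq:good}
\int|P_{W^\perp}w|\,d\mu\le R^{-2}\tau_W+R^3\rho .
\end{equation}

\begin{lemma}
\label{lem:parents}
$\PP'(W\text{ is good})\gtrsim1$.
\end{lemma}

\begin{pf}
The set $\{|w^\perp|\le R^2\rho\}$ has $\mu$-measure at least $1-R^{-4}$. Let $\tilde\mu$ be $\mu$ conditioned on it. With probability at least $1/2$ the first $r$ parents fall in this set, and they are then independent with law $\tilde\mu$. Say that they \emph{cover} $w$ if $P_Uw=\sum_{j\le r}\alpha_jP_Uw_j$ with all $|\alpha_j|\le1$. Let $u$ be the $\tilde\mu$-measure of the neurons that they do not cover.

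Draw $n_0=\lceil R^5\rceil$ independent samples from $\tilde\mu$. Some $r$ of them cover all the others. Indeed, among their projections onto $U$, choose a basis of the span that has maximal volume, apply Cramer's rule, and add arbitrary samples if the basis has fewer than $r$ elements. A union bound over these $r$ indices gives, for parents drawn from $\tilde\mu$,
\[
1\le n_0^r\,\EE(1-u)^{n_0-r}\le n_0^r\big(\PP(u\le R^{-4})+e^{-R/2}\big).
\]
Thus $u\le R^{-4}$ with probability at least $n_0^{-r}/2$.

Suppose that this happens. A covered neuron with $|w^\perp|\le R^2\rho$ satisfies $|P_{W^\perp}w|\le|w-\sum_j\alpha_jw_j|\le(r+1)R^2\rho$. The other neurons have $\mu$-measure at most $2R^{-4}$ and satisfy $|P_{W^\perp}w|\le R\tau_W+|w^\perp|$. Integrating gives~\eqref{eq:good}.
\end{pf}

\subsection{The loss is visible to a newborn}

\begin{lemma}
\label{lem:visible}
If $W$ is good, then $\cL[\mu]\lesssim J(W)+\rho^2+\omega$.
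\end{lemma}

\begin{pf}
Let $\Pi=\sum_{j=0}^\ell\Pi_W^j$. By~\eqref{eq:poinc} and~\eqref{eq:good}, $\|(I-\Pi^0_W)f_\mu\|\le C\tau_W/R+CR^4\rho$. Lemma~\ref{lem:leap} then gives
\[
\gamma\tau_W\le\|(\Pi-\Pi_W^0)f_*\|\le\|\Pi h\|+C\tau_W/R+CR^4\rho .
\]
For large $R$ this implies $\tau_W\lesssim\|\Pi h\|+\rho$. Using~\eqref{eq:poinc} again,
\[
\|h\|\le\|\Pi_W^0h\|+\|(I-\Pi^0_W)f_*\|+\|(I-\Pi^0_W)f_\mu\|\lesssim\|\Pi h\|+\rho .
\]
Finally, by Lemma~\ref{lem:rep} and~\eqref{eq:mehler},
\[
\|\Pi h\|^2=\<h,\Pi(f_*-f_\nu)\>+\int\<h,\Pi\varphi_\theta\>\,(\nu-\mu)(d\theta)\lesssim\omega+J(W).
\]
\end{pf}

\begin{lemma}
\label{lem:mut}
$J(W)\lesssim d^{a/2}\big(\EE'[\Lambda(E')\,|\,W]+\omega\big)$.
\end{lemma}

\begin{pf}
Assume $J(W)>0$. Choose $\theta_1\in D_W$, a unit vector $e$, and orders $i+l\le\ell$ such that $|\partial_b^l(e\cdot\nabla_w)^i\Gamma(\theta_1)|\ge J(W)/2$. Let $j=\min(i,m)$, $q=i-j\le a$, and $\psi=(e\cdot\nabla_w)^j\Gamma$. Consider
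\[
P(\xi)=\partial_b^l(\xi\cdot\nabla_w)^q\psi(\theta_1).
\]
Given the component of $\xi$ orthogonal to $e$, this is a polynomial of degree $q$ in the standard Gaussian variable $\xi\cdot e$, with leading coefficient $P(e)$. The variable is within $1/(4\ell)$ of one of the complex roots with probability at most $1/5$. Also $|\xi|>2\sqrt d$ with probability at most $1/4$. So with probability at least $1/2$,
\[
|P(\xi/|\xi|)|\ge(8\ell)^{-\ell}d^{-a/2}J(W)/2 .
\]
Since $\theta_1\in D_E$ and $\xi\in E$, Lemma~\ref{lem:bern}(a) shows that on this event
\[
d^{-a/2}J(W)\lesssim\sup_{D_E}|\psi|+\omega .
\]

If $j=0$, the supremum is $\Lambda(E)\le\Lambda(E')$, and we are done. Let $j\ge1$. By Lemma~\ref{lem:bern}(b), with conditional probability $\gtrsim1$ the probe satisfies $\sup_{D_E}|\psi|\le2|\psi(\theta_0)|+2\omega$. The definition of $e_j$, followed by Lemma~\ref{lem:bern}(a) for $\Gamma$ on $D_{E'}$, gives
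\[
|\psi(\theta_0)|\le2|(e_j\cdot\nabla_w)^j\Gamma(\theta_0)|+3\zeta\lesssim\Lambda(E')+\omega .
\]
In both cases $d^{-a/2}J(W)\lesssim\Lambda(E')+\omega$ with probability $\gtrsim1$ given $W$, which proves the lemma.
\end{pf}

\subsection{A correlated newborn displaces a living neuron}

\begin{lemma}
\label{lem:select}
$\EE'\Lambda(E')\lesssim G_{\rm bd}/\omega+\omega$.
\end{lemma}

\begin{pf}
Let $\lambda=\int\Gamma d\mu=\<h,f_\mu\>$. For a subspace $F$, let $X(F)=(\Lambda(F)-2\lambda_+)_+$, which increases with $F$. We first bound $\lambda_+$ in terms of $X$, and then $X$ in terms of the dissipation.

Let $W$ be good. By Lemma~\ref{lem:rep} and~\eqref{eq:mehler},
\begin{equation}
\label{eq:quarter}
\<h,\Pi_W^0f_\mu\>=\<h,\Pi_W^0f_*\>-\|\Pi_W^0h\|^2\le\tfrac14\Lambda(W)+CR\omega .
\end{equation}
Take a neuron $\theta=(c,w,b)$, and write $w=v+z$ with $v\in W$ and $z\perp W$. Both $\theta$ and $(c,v,b+|z|Z)$ belong to $D_{W+\RR w}$. By~\eqref{eq:mehler} and Lemma~\ref{lem:bern}(a),
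\begin{equation}
\label{eq:off}
\<h,(I-\Pi_W^0)\varphi_\theta\>\le\kappa(\theta)\big(\Lambda(W+\RR w)+\omega\big),\qquad\kappa(\theta)=\min(2,CR|z|).
\end{equation}
Since $W$ is good and $\rho\le R^{-5}$, we have $\int\kappa\,d\mu\le2C/R\le1/8$. Integrate~\eqref{eq:off} against $\mu$, add~\eqref{eq:quarter}, and use $\Lambda\le2\lambda_++X$. The result is
\[
\lambda\le\tfrac34\lambda_++\tfrac94\int X(W+\RR w)\,d\mu+CR\omega .
\]
The last parent has law $\mu$, is independent of $W$, and satisfies $W+\RR w_{r+1}\subset E'$. Hence $\lambda_+\le9\,\EE'[X(E')|W]+CR\omega$ for every good $W$. By Lemma~\ref{lem:parents}, $\lambda_+\lesssim\EE'X(E')+\omega$, and therefore
\begin{equation}
\label{eq:LX}
\EE'\Lambda(E')\le2\lambda_++\EE'X(E')\lesssim\EE'X(E')+\omega .
\end{equation}

Now let $\theta\sim\mu$ and $\theta'\sim Q_\mu$ be independent, and write $\delta=\delta(\theta,\theta')$. Then $G_{\rm bd}=\EE[\delta_+\min(1,\delta_+)]$. Separating the cases $\delta\le\omega$ and $\delta>\omega$ gives $\EE\delta_+\le\omega+G_{\rm bd}/\omega$. By~\eqref{eq:delta} and the hypotheses on $\zeta$ and $n$, we have $\delta\ge\Gamma(\theta')-\Gamma(\theta)-R^2\omega$. Jensen's inequality in $\theta$ yields
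\[
\EE(\Gamma(\theta')-\lambda)_+\le\EE\delta_++R^2\omega\lesssim G_{\rm bd}/\omega+\omega .
\]
On the other hand, $K=r+1$ has probability $2^{-r-1}$. Given this event and $E'$, Lemma~\ref{lem:bern}(b) shows that $(\Gamma(\theta')-\lambda)_++\omega\ge X(E')/2$ with probability $\gtrsim1$. Thus $\EE'X(E')\lesssim G_{\rm bd}/\omega+\omega$, and~\eqref{eq:LX} concludes the proof.
\end{pf}

\noindent\textit{Proof of Theorem~\ref{th:PL}:} Combine Lemmas~\ref{lem:visible} and~\ref{lem:mut}, and average over the good $W$ using Lemma~\ref{lem:parents}. This gives
\[
\cL[\mu]\lesssim d^{a/2}\big(\EE'\Lambda(E')+\omega\big)+\rho^2 .
\]
Insert Lemmas~\ref{lem:select} and~\ref{lem:junk}, and use $d^{a/2}\le1/\omega$ in the term containing $G_{\rm bd}$. We obtain~\eqref{eq:PL}.\hfill$\square$

\section{Proofs of Proposition~\ref{prop:data} and Theorem~\ref{th:main}}
\label{app:main}

\subsection{Proof of Proposition~\ref{prop:data}}

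Let $\tilde x=(x,1)$, and consider the functions
\[
F(x,y)=u\;\sigma^{(j)}(w\cdot x+b)\,(e\cdot\tilde x)(e'\cdot\tilde x).
\]
Here $0\le j\le2$, $|w|\le R$, $b\in\RR$, the vectors $e,e'\in\RR^{d+1}$ have unit length, and $u$ is either $y$ or $\varphi_{\theta'}(x)$ with $\theta'\in D$. The constant $1$ is of the form $e\cdot\tilde x$, and $\Gamma(\theta)=\EE[(y-f_\mu)\varphi_\theta]$. Hence $\zeta\le2R\sup_F|(\hat\EE-\EE)F|$.

Let $\Omega=\{|y|\le R,\ |x|\le N\}$. Its complement has negligible probability, because $N\ge dR$ and all moments of $y$ are bounded. Every $F$ satisfies $|F|1_{\Omega^c}\le\Xi:=C(R+|y|)|\tilde x|^21_{\Omega^c}$. Since $d\le R^p$, the Cauchy--Schwarz inequality gives $\EE\Xi\le R^{-p-4}$. So $\hat\EE\Xi\le R^{-p-2}$ with probability at least $1-R^{-2}$.

The functions $F1_\Omega$ are $N^C$-Lipschitz in their parameters, for the uniform norm. On $\Omega$ we have $|w\cdot x|\le N^2$, so by Assumption~\ref{as:sigma} the biases can be restricted to $[-N^3,N^3]$ at a uniform cost $1/N$. These functions therefore have a $2/N$-net of size $N^{Cd}$. Each of them has sub-exponential norm at most $CR$, and $d\log N\le N$ for large $R$. Bernstein's inequality and a union bound give
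\[
\sup_F|(\hat\EE-\EE)F1_\Omega|\le CR\sqrt{d\log N/N}
\]
with probability at least $1-R^{-2}$. This proves the bound on $\zeta$.

For regularity, the standard bound on Gaussian sample covariances gives $\|\hat\EE\tilde x\tilde x^\top\|_{\rm op}\le C$ with probability at least $1-R^{-2}$. Write $v_i=(v_i^c,\tilde v_i)\in\RR\times\RR^{d+1}$, normalized by $n^{-1}\sum_i|v_i|^2=1$. Let $f'$ and $f''$ be the derivatives of $f_\mu$ in this direction. Then
\[
(f')^2\le CR^2Y,\qquad|f''|\le CRY,\qquad Y=n^{-1}\sum_i\big((v_i^c)^2+(\tilde v_i\cdot\tilde x)^2\big).
\]
We have $\hat\EE Y\le C$, $Y\le|\tilde x|^2$, and $|f_\mu-y|\le CR+|y|1_{\Omega^c}$. The second derivative of $\hE$ is thus at most
\[
\hat\EE(f')^2+\hat\EE|(f_\mu-y)f''|+\omega\le CR^2+CR\,\hat\EE\Xi\le R^3 ,
\]
where we used $\omega\le1$, as we do throughout.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:main}}

Take $k$ from Theorem~\ref{th:PL}, and note that $M^\eta=R^{3k+16}$. The quantities $d$, $1/\eps$ and $1/\omega$ are bounded by fixed powers of $R$. We can therefore choose $p$, depending only on $r$, $\ell$ and $\eta$, so that $d\le R^p$ and $4R^{-2p}\le\eps\omega^2R^{-k-3}$. By Proposition~\ref{prop:data} and~\eqref{eq:resources}, with probability at least $1-1/R$ the data are regular and
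\[
\zeta^2\le\eps^3d^{-a}R^{-3k-9}=\eps\,\omega^2R^{-k-3}.
\]
We condition on such data and on the initial network. Since also $n\ge R^3/\omega$, Theorem~\ref{th:PL} applies to every state of the process.

Define
\[
H[\mu]=\hE[\mu]-\tfrac12\hat\EE y^2+\tfrac12\|f_*\|^2+\zeta .
\]
Let $\Gamma_0$ be the correlation for the network with zero output. Then $\cL[\mu]-\frac12\|f_*\|^2=-\frac12\int(\Gamma_0+\Gamma)d\mu$, and the analogous identity holds for the empirical loss. Consequently
\[
\cL[\mu]\le H[\mu]\le\cL[\mu]+2\zeta+\tfrac12\omega R^2\le\cL[\mu]+\eps R^{-3}.
\]
Together with~\eqref{eq:PL}, this gives $H\le R^k\omega^{-2}G+3\eps R^{-3}$. The process has bounded jump rates, and $0\le H\le CR^2$. By Dynkin's formula,
\[
\frac d{dt}\EE H[\mu_t]=-\EE G[\mu_t]\le-\omega^2R^{-k}\big(\EE H[\mu_t]-3\eps R^{-3}\big).
\]
As $\omega^2R^{-k}T=R^{10}$, we get $\EE H[\mu_T]\le CR^2e^{-R^{10}}+3\eps R^{-3}\le\eps/R$. By Markov's inequality, $H[\mu_T]\le\eps$ with probability at least $1-1/R$. No move increases $H$, so on this event $\cL[\mu_t]\le H[\mu_t]\le\eps$ for all $t\ge T$.\hfill$\square$

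\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

Let $L=10(p+2)$ and $f_*(x)=g(x_1,x_2)=f_0(x)+P(x)$, where
\[
f_0(x)=\sigma(x_1)+2\sigma(x_2),\qquad P(x)=\He_L(x_1)\He_L(x_2).
\]

We first check that $\ell=1$. For $Z\sim\mathcal N(0,1)$ we have $\sigma_1:=\EE\sigma'(Z)>0$. Also $\sigma_3:=\EE\sigma'''(Z)=\operatorname{Cov}(\sigma'(Z),Z^2)<0$, since $\sigma'$ decreases with $|Z|$. The case $S=\{0\}$ of~\eqref{eq:leap} follows from $\EE\nabla g\ne0$. Let $S$ be spanned by $e=(\cos\alpha,\sin\alpha)$, and put $e'=(-\sin\alpha,\cos\alpha)$. If $\Pi_S^1g=0$, then both
\[
\EE\,\partial_{e'}g=\sigma_1(2\cos\alpha-\sin\alpha)\quad\text{and}\quad\EE\,\partial_{e'}\partial_e^2g=\sigma_3\sin\alpha\cos\alpha\,(2\sin\alpha-\cos\alpha)
\]
vanish, which is impossible.

Start with half of the neurons at $(2,\mathbf e_1,0)$ and half at $(4,\mathbf e_2,0)$, where $\mathbf e_1,\mathbf e_2$ are the coordinate vectors. The initial output is $f_0$. For a network $\mu$, let $u[\mu]$ be the largest value of $\min(|w\cdot\mathbf e_1|,|w\cdot\mathbf e_2|)$ among its neurons, so that $u[\mu_0]=0$. Gaussian integration by parts gives
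\[
\<P,\varphi_\theta\>=c\,(w\cdot\mathbf e_1)^L(w\cdot\mathbf e_2)^L\,\EE\sigma^{(2L)}(w\cdot x+b).
\]

Suppose that a state $\mu$ of the process has $u[\mu]\le2d^{-1/4}$. Since $R\le d^{1/20}$, each neuron satisfies $|(w\cdot\mathbf e_1)(w\cdot\mathbf e_2)|\le2d^{-1/5}$. Hence $\<P,\varphi_\theta\>$ and its gradient in $w$ are bounded by $Cd^{1-L/5}$ at each neuron. The loss has not increased, that is, $\|P-(f_\mu-f_0)\|\le\|P\|$. As $\<P,f_0\>=0$, it follows that
\begin{equation}
\label{eq:stuck}
\|f_\mu-f_0\|^2\le2\<P,f_\mu\>\le Cd^{1-L/5}.
\end{equation}
Therefore every neuron satisfies
\[
|\nabla_wV|\le Cd^{1-L/5}+CR\,\|f_\mu-f_0\|\le Cd^{-p-1}.
\]
The projection onto $D$ only shrinks $w$ radially. A gradient step from $\mu$ thus raises $u$ by at most $Cd^{-p-1}$.

Copying a weight does not raise $u$. By concentration on the sphere, a fresh weight has $|w\cdot\mathbf e_1|>d^{-1/4}$ with probability at most $2\exp(-d^{2/5}/2)$. With probability tending to one, no fresh weight does so, and at most $2d^p$ gradient steps occur before time $d^p$. On this event, induction over the moves gives $u[\mu_t]\le d^{-1/4}+C/d\le2d^{-1/4}$ for all $t\le d^p$. Finally $\|P\|=L!$, so~\eqref{eq:stuck} yields $\cL[\mu_t]\ge\frac12(L!-o(1))^2\ge1$.\hfill$\square$

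\end{document}
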